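# Worst-Case Performance of Hierarchical $\mathcal H_2$ Control in Networks with $k$ Dominant Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical controller splits a network into $r$ clusters, each of which reports one weighted sum of its measurements and receives one broadcast command. This paper asks how much $\mathcal H_2$ performance is lost when the clusters and their real weights are chosen optimally. We consider networks with one input and one output per node and with unit control penalty and sensor noise. Outside $k\ge2$ dominant input and output directions, the plant is stable with gain at most $\delta$. The worst ratio of the hierarchical to the unconstrained optimal norm, over networks of all sizes, is finite exactly when $r\ge k$. For $\delta=0$ it equals $1/(1-r^{-(1+o(1))/(k-1)})$ as $r/k\to\infty$, and the exponent doubles if inputs and outputs may be clustered separately. For fixed $\delta$ and $r\ge2k$ it is of order $1+k/\ln r$, so guaranteeing a bounded loss takes exponentially many clusters. The upper bounds rest on an exchange algorithm that designs clusters and weights together.

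**Keywords:** Optimal control, network systems, clustering, quadratic invariance, performance limits.

## I. Introduction

An unconstrained $\mathcal H_2$ controller generally connects every sensor of a network to every actuator. Xue and Chakrabortty [1] reduce this communication with controllers $P_u^T\tilde KP_y$, where the $r$ rows of each projection are supported on disjoint clusters. The constraint is quadratically invariant [2] under every plant, so two Riccati equations give the best $\tilde K$. They bound the optimality gap by clustering residuals, reduce these by weighted $k$-means, and leave the optimization of the weights open. In their simulation the gap nearly vanishes once $r$ reaches the number of dominant modes. This raises a question about the architecture itself: if a plant has $k$ dominant modes, what performance can $r$ clusters guarantee?

To our knowledge, earlier work does not answer it. The LQR design in [3] optimizes weights as well as clusters, but its error bound again involves a residual with no a priori estimate in terms of $k$ and $r$. Other hierarchical designs [4], [5] rely on special structure in the agents or the cost. Worst-case performance ratios are studied for a different constraint in [6].

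The underlying matrix problem is to make $V^TP^TPV$ large in every direction, given $V\in\mathbb R^{n\times k}$ with orthonormal columns. Row selection [7] and random hashing [8] with normalized rows give guarantees of order $r/n$ at best, which vanish for large networks. The covariance-loss theorems of [9], [10] are independent of $n$. However, their sharp error $O(1/\sqrt{\ln r})$ is additive, and for an isotropic unit vector in $\mathbb R^k$ it controls the least eigenvalue only when $\ln r\gtrsim k^2$. Quantization bounds for lines [11], [12] describe the average error for a uniformly distributed direction.

In this paper we show that, as $r/k\to\infty$, this average-case rate is attainable in every direction at once and for every $V$. We then convert the matrix bound into a closed-loop bound and construct networks that match it asymptotically when $\delta=0$ or $\ln r=o(k)$. The outcome is Theorem 5.3. It concerns nodes with scalar inputs and outputs and allows signed weights. Designing the weights is essential: with equal weights, no bound independent of the network size exists.

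Section II formulates the problem, and Section III reduces it to the matrix problem. Section IV designs the clusters and weights. Section V gives the lower bounds and the main theorem, Section VI gives two examples, and Section VII concludes. Longer proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A *frame* is a matrix $V\in\mathbb R^{n\times k}$ with $V^TV=I$, and $V^\perp=I-VV^T$. Individual rows of a matrix are treated as column vectors, and $X_T$ is the submatrix with rows in $T$. For scalars $g_i$, we put $g(T)=\sum_{i\in T}g_i$.

## II. Problem Formulation

Consider a plant $G$ given by
$$\dot x=Ax+B_1w_1+B_2u,\qquad z=\begin{bmatrix}C_1x\\u\end{bmatrix},\qquad y=C_2x+w_2. \tag{1}$$
Here $u,y\in\mathbb R^n$, node $i$ owns $u_i$ and $y_i$, and the state dimension is arbitrary. Put $\Phi=(sI-A)^{-1}$ and $G_{22}=C_2\Phi B_2$. Let $f(G,K)$ be the map from $(w_1,w_2)$ to $z$ under $u=Ky$. For $k\ge2$ and $\delta\ge0$, let $\mathcal G(k,\delta)$ be the class of plants, with any $n\ge k$, that satisfy the following assumptions.

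**A1.** $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.

**A2.** There are frames $V_u,V_y\in\mathbb R^{n\times k}$ such that $\Phi B_2V_u^\perp$ and $V_y^\perp C_2\Phi$ are stable.

**A3.** $\|C_1\Phi B_2V_u^\perp\|_{\mathcal H_\infty}\le\delta$ and $\|V_y^\perp C_2\Phi B_1\|_{\mathcal H_\infty}\le\delta$.

**Example 2.1.** Assume A1 and $n\ge k$.

- A plant of order at most $k$ lies in $\mathcal G(k,0)$.
- A plant with at most $k$ eigenvalues in the closed right half-plane lies in $\mathcal G(k,\delta)$ for some finite $\delta$. To see this, let the ranges of $V_u$ and $V_y$ contain the images under $B_2^T$ and $C_2$ of the corresponding invariant subspaces of $A^T$ and $A$. If $B_1=C_1=0$, then $\delta=0$.
- The consensus network of [1] has $A=-\mathcal L$, $B_2=C_2=I$ and $B_1=C_1=cI$. For a connected undirected graph and $k<n$, the first $k$ Laplacian eigenvectors give $V_u=V_y$ and $\delta=c/\lambda_{k+1}(\mathcal L)$.

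**Definition 2.2.** A *projection* on a partition $\mathcal I_1,\dots,\mathcal I_r$ of the nodes is a matrix $P\in\mathbb R^{r\times n}$ whose $j$th row is supported on $\mathcal I_j$ and has norm one or zero. Its entries are the *weights*. Two projections define the hierarchical subspace
$$\mathcal S=\{P_u^T\tilde KP_y:\ \tilde K\text{ real-rational and proper}\}.$$

Empty clusters and zero rows are allowed only for convenience, since splitting clusters and filling in zero rows can only enlarge $\mathcal S$.

In [1, Sec. II] the two projections share a partition, whereas in [1, Sec. V] they are clustered separately. We treat both cases by letting $d$ be the number of projections that one partition must serve. Thus $d=2$ means a common partition and $d=1$ means separate partitions.

**Definition 2.3.** Let $J_*(G)$ be the infimum of $\|f(G,K)\|_{\mathcal H_2}$ over stabilizing $K$. Let $J_r(G)$ be its infimum over all admissible projections with $r$ clusters and all stabilizing $K\in\mathcal S$. The *price* $\rho_d(k,r,\delta)$ is the least $\rho$ such that $J_r\le\rho J_*$ on $\mathcal G(k,\delta)$, or $\infty$ if there is none.

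The price will be expressed through
$$\beta(m)=1-m^{-\frac{2}{d(k-1)}},\qquad m>1.$$
A finite $\mathcal H_2$ norm requires a strictly proper controller, so only such controllers are considered below.

## III. Reduction by Quadratic Invariance

Define
$$M_u=V_u^TP_u^TP_uV_u,\qquad M_y=V_y^TP_y^TP_yV_y.$$
Both matrices lie between $0$ and $I$. Their least eigenvalues control the closed-loop loss, without any smallness condition on $\delta$.

**Theorem 3.1.** Let $G\in\mathcal G(k,\delta)$ and $M_u,M_y\succeq\gamma I$ with $\gamma>0$. For every strictly proper stabilizing $K$ there is a stabilizing $\hat K\in\mathcal S$ with
$$\|f(G,\hat K)\|_{\mathcal H_2}\le\frac{1+\delta^2}{\gamma}\,\|f(G,K)\|_{\mathcal H_2}.$$

*Proof.* We use the four closed-loop maps of system level synthesis [13]. With $R=K(I-G_{22}K)^{-1}$, the map from an additive state disturbance and $w_2$ to $(x,u)$ is
$$\Psi(R)=\begin{bmatrix}\Phi&0\\0&0\end{bmatrix}+\begin{bmatrix}\Phi B_2\\I\end{bmatrix}R\begin{bmatrix}C_2\Phi&I\end{bmatrix}. \tag{2}$$
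If $(A_K,B_K,C_K)$ is a minimal realization of $K$, the closed-loop realization of (2) has input matrix $\operatorname{diag}(I,B_K)$ and output matrix $\operatorname{diag}(I,C_K)$. It is minimal by the PBH test. Hence $K$ stabilizes $G$ exactly when $\Psi(R)$ is stable.

Set $E_u=P_u^TP_uV_uM_u^{-1}V_u^T$ and define $E_y$ likewise. Then
$$V_u^TE_u=V_u^T,\qquad E_u^TE_u=V_uM_u^{-1}V_u^T. \tag{3}$$
The parameter $\hat R=E_uRE_y^T$ corresponds to
$$\hat K=E_uR\,(I+E_y^TG_{22}E_uR)^{-1}E_y^T\in\mathcal S.$$
By (3), $E_u-I=V_u^\perp(E_u-I)$, and similarly for $E_y$. So $\Delta_u=\Phi B_2(E_u-I)$ and $\Delta_y=(E_y^T-I)C_2\Phi$ are stable by A2. Equation (2) gives
$$\Psi(\hat R)=\begin{bmatrix}I&\Delta_u\\0&E_u\end{bmatrix}\Psi(R)\begin{bmatrix}I&0\\\Delta_y&E_y^T\end{bmatrix}.$$
Thus $\hat K$ is stabilizing, and $f(G,\hat K)=\Gamma_uf(G,K)\Gamma_y$ with
$$\Gamma_u=\begin{bmatrix}I&C_1\Delta_u\\0&E_u\end{bmatrix},\qquad\Gamma_y=\begin{bmatrix}I&0\\\Delta_yB_1&E_y^T\end{bmatrix}.$$

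Fix a frequency, and put $H=C_1\Phi B_2V_u^\perp$ and $t=\sqrt{1/\gamma-1}$. Given a vector $(z_1,u)$, write $u=u_0+u_\perp$ with $u_\perp=V_u^\perp u$. By (3), $E_uu=u_0+u'$ with $V_u^Tu'=0$ and $\|u'\|\le t\|u_0\|$. Therefore $\Gamma_u$ maps $(z_1,u)$ to $(z_1-Hu_\perp+Hu',\,u_0+u')$. With $a=\|(z_1,u_\perp)\|$ and $b=\|u_0\|$, the squared norm of this image is at most
$$\big(\sqrt{1+\delta^2}\,a+\delta tb\big)^2+(1+t^2)b^2=\frac{1+\delta^2}{\gamma}(a^2+b^2)-\big(\sqrt{1+\delta^2}\,ta-\delta b\big)^2.$$
Hence $\|\Gamma_u\|_{\mathcal H_\infty}^2\le(1+\delta^2)/\gamma$. Transposition gives the same bound for $\Gamma_y$. ∎

## IV. Design of Clusters and Weights

Given frames $V^1,\dots,V^d$, we seek projections $P^1,\dots,P^d$ on one partition that make every $M^h=(P^hV^h)^TP^hV^h$ large. For $d=2$ the frames are $V_u$ and $V_y$. For $d=1$ the design is run on each of them in turn. If $V_u=V_y$, one run with $d=1$ already gives a common partition.

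### A. Two Preliminary Estimates

For any $X,Q\in\mathbb R^{n\times k}$ with $P^TPQ=Q$,
$$X^TP^TPX\succeq X^TQ+Q^TX-Q^TQ, \tag{4}$$
with equality for $Q=P^TPX$. Indeed, the difference is $(P^TPX-Q)^T(P^TPX-Q)$. We also need a spherical cap estimate of a standard kind.

**Lemma 4.1.** If $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $t\ge1$, then
$$\frac1{t\sqrt{\pi(1+\ln t)}}\le\Pr\big(\theta_1^2\ge1-t^{-2/(k-1)}\big)\le\frac1t.$$

*Proof.* See Appendix. ∎

### B. The Exchange Algorithm

Let $r>100dk$ and $m>1$. Write $\beta=\beta(m)$ and set
$$\eta=\Big(\frac{100dk}r\Big)^{1/3},\qquad\tau=\frac{\eta^2}{100},\qquad p=\frac1{\pi m(1+\ln m)},$$
$$\mu=\tau\,\frac{(1+\eta)r+8/p}{(1-\eta)\beta},\qquad\ell_0=\frac{r\tau-dk}\mu=\frac{(1-\eta)^2}{1+\eta+8/(pr)}\,\beta. \tag{5}$$
Progress is measured by
$$F=\max_{\ell<\min_h\lambda_{\min}(M^h)}\Big\{\mu\ell+\sum_{h=1}^d\ln\det(M^h-\ell I)\Big\}. \tag{6}$$
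The use of a shifted barrier comes from spectral sparsification [14], and exchange steps on a smoothed least eigenvalue come from experimental design [15], [16]. Those methods choose vectors from a fixed list. Here a new cluster takes its nodes from existing clusters, so the damage to those clusters must also be controlled.

**Algorithm 1.** Start from any partition with all $P^h=0$, and repeat these steps.

- *Step 1 – Normalization.* Find the maximizer $\ell$ in (6), and stop if $\ell\ge\ell_0$. Otherwise put $N^h=M^h-\ell I$ and $X^h=V^h(N^h)^{-1/2}$.

- *Step 2 – Deletion.* Let $b_j^h$ be row $j$ of $P^hX^h$, and choose $j$ minimizing $\sum_h\|b_j^h\|^2$. Set row $j$ of each $P^h$ to zero, obtaining $P_0^h$. Move the nodes of $\mathcal I_j$ to another cluster with zero weights.

- *Step 3 – Sampling.* Let $x_i^h$ and $q_i^h$ be the rows of $X^h$ and $Q^h=(P_0^h)^TP_0^hX^h$. Put
$$a_i=\sum_h\|x_i^h\|^2,\qquad c_i=\sum_h\|q_i^h\|^2,\qquad e_i=2\sum_h\langle x_i^h,q_i^h\rangle-c_i,$$
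and $g_i=(1-\eta)\beta a_i-e_i-\eta c_i$. Draw independent uniform unit vectors $\theta^1,\dots,\theta^d$ until the set
$$U=\{i:\ g_i>0,\ \langle x_i^h,\theta^h\rangle^2\ge\beta\|x_i^h\|^2\text{ for all }h\}$$
satisfies $g(U)\ge4\tau$.

- *Step 4 – Insertion.* Define $\sigma(T)=\sum_h\|X_T^h\|^2$ and $\psi(T)=g(T)+\eta c(T)+\eta\sigma(T)$. Choose an inclusion-minimal $T\subseteq U$ with $\psi(T)\ge4\tau$. Make $T$ the new cluster $\mathcal I_j$, weighted in $P^h$ by a leading left singular vector of $X_T^h$. Delete the entries indexed by $T$ from the other rows, and renormalize those that remain nonzero.

The number $e_i$ is the first-order loss from removing node $i$ from its cluster. The number $\beta a_i$ is a lower bound for its contribution to the new one.

**Theorem 4.2.** Let $r>100dk$ and $m>1$. For any frames, Algorithm 1 stops after at most $\mu/\tau$ exchanges, each using at most $2/p$ draws in expectation. At termination $M^h\succeq\ell_0I$ for every $h$.

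*Proof.* See Appendix. ∎

For $r\ge800dk$ and $2\le m\le r$, there are $O(kr\ln r)$ exchanges, regardless of $n$. Since $\psi$ is monotone on subsets of $U$, the set $T$ can be found by deleting nodes one at a time.

**Corollary 4.3.** Any $d$ frames admit projections on a common partition into $r$ clusters with $M^h\succeq\gamma I$ for all $h$, in each of these cases:

(a) $r\ge C_\epsilon k$ and $\gamma=\beta(r^{1-\epsilon})$, where $\epsilon\in(0,1)$ and $C_\epsilon$ depends only on $\epsilon$;

(b) $r\ge k$ and $\gamma=c_0\big(\frac{r-k+1}r\big)^2\beta(r)$, where $c_0>0$ is an absolute constant.

*Proof.* See Appendix. ∎

## V. The Worst-Case Optimality Gap

### A. Networks That Are Hard to Cluster

Frames whose rows are spread evenly over the sphere defeat every clustering. Put $r_+=4r(2+\ln r)$.

**Lemma 5.1.** For every $k\ge2$ and $r\ge1$ there are frames $V^1,\dots,V^d$ such that all projections on a common partition into $r$ clusters satisfy
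$$\frac1{dk}\sum_h\operatorname{tr}M^h\le\beta(r_+).$$

*Proof.* See Appendix. ∎

We next build a network from any two frames $V_u,V_y$. Let $\omega>0$ and $W=\frac1{\sqrt2}\begin{bmatrix}V_u\\V_y\end{bmatrix}$, and consider
$$\begin{aligned}
\dot x_0&=(2WW^T-I)x_0+\sqrt2\begin{bmatrix}I\\0\end{bmatrix}u,\\
\dot x_1&=\omega(u-x_1),\qquad\dot x_2=\omega(\delta V_y^\perp w_1-x_2),\\
z&=(\delta V_u^\perp x_1,\ u),\qquad y=\sqrt2\begin{bmatrix}0&I\end{bmatrix}x_0+x_2+w_2.
\end{aligned} \tag{7}$$
Each node has four states, and it actuates and measures only its own. Thus $B_2$ and $C_2$ are block diagonal, as in [1].

**Lemma 5.2.** The plant (7) lies in $\mathcal G(k,\delta)$ and has $J_*^2\le8k$. If a strictly proper $K\in\mathcal S$ stabilizes it, then $M_u,M_y\succ0$ and
$$\|f(G,K)\|_{\mathcal H_2}^2\ge8\operatorname{tr}(\Lambda_u\Lambda_y)\ge8k\Big(\frac{\phi^{1-\bar\lambda}}{\bar\lambda}\Big)^2. \tag{8}$$
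Here
$$\phi=\Big(\frac{1+\omega\sqrt{1+\delta^2}}{1+\omega}\Big)^2,\qquad\bar\lambda=\frac{\operatorname{tr}M_u+\operatorname{tr}M_y}{2k},\qquad\Lambda_u=\phi M_u^{-1}-(\phi-1)I,$$
and $\Lambda_y$ is defined likewise.

*Proof.* See Appendix. ∎

### B. Main Result

**Theorem 5.3.** Let $k\ge2$, $d\in\{1,2\}$ and $\delta\ge0$. If $r<k$, then $\rho_d(k,r,\delta)=\infty$. If $r\ge k$, then
$$\frac{(1+\delta^2)^{1-\beta(r_+)}}{\beta(r_+)}\le\rho_d(k,r,\delta)\le\frac1{c_0}\Big(\frac r{r-k+1}\Big)^2\frac{1+\delta^2}{\beta(r)}. \tag{9}$$
Moreover, for each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, such that $r\ge C_\epsilon k$ implies
$$\frac{(1+\delta^2)^{1-\beta(r^{1+\epsilon})}}{\beta(r^{1+\epsilon})}\le\rho_d(k,r,\delta)\le\frac{1+\delta^2}{\beta(r^{1-\epsilon})}. \tag{10}$$

*Proof.* The upper bounds follow from Theorem 3.1 and Corollary 4.3.

For the lower bounds, build (7) from the frames of Lemma 5.1. Take $(V_u,V_y)=(V^1,V^2)$ if $d=2$, and $V_u=V_y=V^1$ if $d=1$. If $r<k$, then $M_u$ is singular, so $J_r=\infty$ by Lemma 5.2. Otherwise $\bar\lambda\le\beta(r_+)$ for all admissible projections. The last expression in (8) decreases in $\bar\lambda$, and $\phi\to1+\delta^2$ as $\omega\to\infty$. This proves (9). Finally, $r_+\le r^{1+\epsilon}$ for large $r$, which gives (10). ∎

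**Corollary 5.4.**

(a) As $r/k\to\infty$, uniformly in $k\ge2$,
$$\rho_d(k,r,0)=\Big(1-r^{-\frac{2+o(1)}{d(k-1)}}\Big)^{-1}.$$

(b) For fixed $\delta$, if $r/k\to\infty$ and $\ln r=o(k)$, then
$$\rho_d(k,r,\delta)=(1+o(1))(1+\delta^2)\frac{dk}{2\ln r}.$$

(c) For fixed $\delta$ and $\alpha>1$, $\rho_d(k,r,\delta)=\Theta(1+k/\ln r)$ throughout $r\ge\alpha k$.

(d) For fixed $\rho_0>1$, the least $r$ with $\rho_d(k,r,0)\le\rho_0$ is $\big(\frac{\rho_0}{\rho_0-1}\big)^{(1+o(1))dk/2}$ as $k\to\infty$.

*Proof.* Parts (a) and (b) follow from (10), using $1-e^{-t}\sim t$ as $t\to0$ for (b). Part (c) follows from (9), since $\beta(r)$ and $\beta(r_+)$ are both of order $\min\{1,(\ln r)/k\}$. In (d), the condition $\beta(r_+)\ge1/\rho_0$ is necessary by (9). For large $k$, the condition $\beta(r^{1-\epsilon})\ge1/\rho_0$ forces $r\ge C_\epsilon k$, so it is sufficient by (10). ∎

For $d=1$, the term $r^{-2/(k-1)}$ is the Gaussian distortion-rate function at $\log_2r$ bits in $k-1$ dimensions. The cluster label of a node acts as a code for the direction in which that node couples to the dominant modes. With a common partition and $\delta=0$, guaranteeing a factor of two takes $2^{(1+o(1))k}$ clusters.

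## VI. Analytical Examples

**A sparse network.** The asymptotic loss for $d=1$ and $\delta=0$ also occurs with identical scalar nodes and diffusive coupling. Let $\mathcal L$ be the Laplacian of the hypercube $\{\pm1\}^q$, so that $n=2^q$. Take
$$A=3I-\mathcal L,\qquad B_2=C_2=I,\qquad B_1=C_1=0.$$
The unstable eigenvalues are $3$, with constant unit eigenvector $v_0$, and $1$, whose eigenvectors form the frame $V$ with rows $\xi/\sqrt n$, $\xi\in\{\pm1\}^q$. The other eigenvalues are at most $-1$, so $G\in\mathcal G(q+1,0)$. The choice
$$R=-\frac{4(s-1)}{(s+1)^2}VV^T-\frac{36(s-3)}{(s+3)^2}v_0v_0^T$$
makes (2) stable and gives $J_*^2\le8q+216$.

The proof of (8) uses only the stability of $R$ and the interpolation conditions at $s=1$. It therefore applies to the frame $V$ with $\phi=1$. For a unit vector $\vartheta$ and a uniform vertex $\xi$, Hoeffding's inequality gives $\Pr(\langle\xi,\vartheta\rangle^2>t)\le2e^{-t/2}$. Inequality (14) in the Appendix and a union bound then give $\operatorname{tr}(V^TP^TPV)\le2\ln(2er)$ for every projection $P$. Hence
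$$\frac{J_r}{J_*}\ge\sqrt{\frac q{q+27}}\;\frac q{2\ln(2er)}.$$
Since $V_u=V_y$, the upper bound for $d=1$ holds even with a common partition. Thus $J_r/J_*=(1+o(1))\,q/(2\ln r)$ whenever $r/q\to\infty$ and $\ln r=o(q)$.

**Equal weights.** Suppose the weights are constant within each cluster, as in the simulation of [1]. In (7), take $\delta=0$ and let the first column of $V_u$ have entries $(iH_n)^{-1/2}$, where $H_n=\sum_{i\le n}1/i$. Since $\sum_{i\in T}i^{-1/2}\le2\sqrt{|T|}$, every partition has $(M_u)_{11}\le4r/H_n$. By (8), every stabilizing $K\in\mathcal S$ satisfies
$$\|f(G,K)\|_{\mathcal H_2}^2\ge8\operatorname{tr}M_u^{-1}\ge\frac{H_n}{4rk}\,J_*^2.$$
For fixed $k$ and $r$, the loss is therefore unbounded as $n\to\infty$.

## VII. Conclusion

Under A1–A3, designing weights along with clusters bounds the loss of hierarchical $\mathcal H_2$ control independently of network size once $r\ge k$. For fixed $\delta$, we determined the order of the worst loss when $r/k$ stays above a constant greater than one. We also found its asymptotics as $r/k\to\infty$ when $\delta=0$ or $\ln r=o(k)$. Two gaps remain. At $r=k$, our bounds are of order $k/\ln k$ and $k^3/\ln k$. For $\delta>0$ and exponentially many clusters, their dependence on $\delta$ differs by a factor of up to $1+\delta^2$.

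## Appendix

### Proof of Lemma 4.1

Put $\nu=(k-1)/2$ and $x=t^{-1/\nu}$. The variable $1-\theta_1^2$ has the $\mathrm{Beta}(\nu,\frac12)$ law. If $Z$ has density $\nu z^{\nu-1}$ on $[0,1]$, then
$$\Pr(1-\theta_1^2\le x)=\frac{x^\nu}{\nu B(\nu,\frac12)}\,\mathbb E(1-xZ)^{-1/2}.$$
The factor multiplying $x^\nu=1/t$ increases with $x$ and equals one at $x=1$. This proves the upper bound.

By Jensen's inequality,
$$\mathbb E(1-xZ)^{-1/2}\ge\sqrt{\frac{\nu+1}{1+\nu(1-x)}}\ge\sqrt{\frac{\nu+1}{1+\ln t}}.$$
Log-convexity of the gamma function gives $\nu B(\nu,\frac12)=\sqrt\pi\,\Gamma(\nu+1)/\Gamma(\nu+\frac12)\le\sqrt{\pi(\nu+\frac12)}$. The lower bound follows. ∎

### Proof of Theorem 4.2

The potential $F$ is monotone in the $M^h$, and adding $I$ to all of them increases it by $\mu$. Since $0\preceq M^h\preceq I$, it stays in an interval of length $\mu$. At termination $M^h\succ\ell I\succeq\ell_0I$. It remains to show that each draw succeeds with probability at least $p/2$, and that each exchange increases $F$ by at least $\tau$.

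*Sampling succeeds.* Stationarity in (6) gives
$$\sum_ia_i=\sum_h\operatorname{tr}(N^h)^{-1}=\mu.$$
If $\ell<\ell_0$, then
$$\sum_h\|P^hX^h\|_F^2=\sum_h\operatorname{tr}\big((N^h)^{-1}M^h\big)=dk+\mu\ell<r\tau.$$
So the deleted cluster has $\sum_h\|b_j^h\|^2\le\tau$. Also,
$$\sum_ic_i=\sum_ie_i=\sum_h\|P_0^hX^h\|_F^2\le r\tau.$$
By (5),
$$g_+:=\sum_i\max\{g_i,0\}\ge(1-\eta)\beta\mu-(1+\eta)r\tau=8\tau/p.$$
Lemma 4.1 with $t=m^{1/d}$ shows that each node with $g_i>0$ belongs to $U$ with probability at least $p$. Thus $\mathbb Eg(U)\ge pg_+$, while $0\le g(U)\le g_+$. It follows that $g(U)\ge pg_+/2\ge4\tau$ with probability at least $p/2$. On this event $\psi(U)\ge4\tau$, so Step 4 is well defined.

*Effect of the exchange.* Since $T\subseteq U$, we have $\sigma(T)\ge\sum_h\|X_T^h\theta^h\|^2\ge\beta a(T)$ and $g(T)\ge0$. Writing $\psi=\psi(T)$, we obtain
$$\sigma(T)-e(T)\ge\psi,\qquad\sigma(T)+c(T)\le\psi/\eta. \tag{11}$$

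Fix $h$ and omit it from the notation. The equality case of (4) gives
$$X^TQ+Q^TX-Q^TQ-\ell N^{-1}=I-b_jb_j^T.$$
Let $\xi$ be the new weight vector on $T$, and put $\hat b=X_T^T\xi$, so that $\|\hat b\|=\|X_T\|$. Obtain $Q'$ from $Q$ by replacing $Q_T$ with $\xi\xi^TX_T$. On each new cluster, the columns of $Q'$ are multiples of that cluster's weight vector. Hence (4) applies to $Q'$ and the new projection, and the new matrix $M'$ satisfies
$$N^{-1/2}(M'-\ell I)N^{-1/2}\succeq I+D,$$
$$D=\hat b\hat b^T-b_jb_j^T-X_T^TQ_T-Q_T^TX_T+Q_T^TQ_T. \tag{12}$$
If every $I+D^h$ is positive definite, the old $\ell$ remains feasible in (6). Then $F$ increases by at least $\sum_h\ln\det(I+D^h)$.

*Case 1: $T=\{i\}$.* Here $D^h=v^h(v^h)^T-b_j^h(b_j^h)^T$ with $v^h=x_i^h-q_i^h$, so $I+D^h\succ0$. By (11), $\sum_h\|v^h\|^2=a_i-e_i\ge4\tau$. Since $\tau\le1/100$,
$$\prod_h\det(I+D^h)\ge\prod_h(1-\|b_j^h\|^2)(1+\|v^h\|^2)\ge(1-\tau)(1+4\tau)\ge e^\tau.$$

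*Case 2: $|T|\ge2$.* The function $\psi$ is subadditive over disjoint sets, so minimality gives $4\tau\le\psi<8\tau$. By (11) and (12),
$$\sum_h\operatorname{tr}D^h\ge\sigma(T)-e(T)-\tau\ge\tfrac34\psi,$$
$$\sum_h\|D^h\|_F\le\tau+\sum_h\big(\|X_T^h\|+\|Q_T^h\|_F\big)^2\le\tau+\frac{2\psi}\eta\le\frac{9\psi}{4\eta}<\frac12.$$
In particular $I+D^h\succ0$. Using $\ln(1+t)\ge t-t^2$ for $t\ge-\frac12$ and $\psi/\eta^2<0.08$, we get
$$\sum_h\ln\det(I+D^h)\ge\frac34\psi-\frac{81\psi^2}{16\eta^2}\ge\frac\psi4\ge\tau.$$
In both cases $F$ increases by at least $\tau$. ∎

### Proof of Corollary 4.3

*(a)* Put $\kappa=2\ln r/(d(k-1))$, and first suppose $k-1\ge12/\epsilon$. Apply Theorem 4.2 with $m=r^{1-\epsilon/2}$. Then $\ell_0\ge(1-\zeta)\beta(m)$, where
$$\zeta=3\eta+8\pi(1+\ln r)r^{-\epsilon/2}.$$
We have $\beta(m)\le\kappa$ and $\beta(m)-\beta(r^{1-\epsilon})\ge\frac\epsilon2\kappa e^{-\kappa}$. So it suffices that $\zeta e^\kappa\le\epsilon/2$. The assumption on $k$ gives both $e^\kappa\le r^{\epsilon/6}$ and $e^\kappa\le2(r/k)^{1/6}$. Therefore
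$$\zeta e^\kappa\le36(k/r)^{1/6}+8\pi(1+\ln r)r^{-\epsilon/3},$$
which is at most $\epsilon/2$ once $r/k$ is large enough in terms of $\epsilon$.

Finitely many values of $k$ remain. For each, take $\lfloor r^{1/d}\rfloor$ unit vectors that form a net of the sphere with radius $t=O_k(e^{-\kappa/2})$. Assign the direction of each row $v_i^h$ of $V^h$ to a nearest net point, treating zero rows arbitrarily. Cluster the nodes by their $d$ assigned points. Let row $i$ of $Q^h$ be the orthogonal projection of $v_i^h$ onto the line through its net point, and take weights proportional to the projection coefficients. By (4),
$$I-M^h\preceq(V^h-Q^h)^T(V^h-Q^h)\preceq kt^2I.$$
For large $r$, $kt^2=O_k(e^{-\kappa})\le e^{-(1-\epsilon)\kappa}$, as required.

*(b)* Put $r_0=800dk$. For $r\ge r_0$, take $m=\sqrt r$ in Theorem 4.2. Then $\eta\le\frac12$, $1/(pr)\le\pi$ and $\beta(m)\ge\beta(r)/2$, so $\ell_0\ge\beta(r)/220$.

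For $k\le r<r_0$, we use a row selection bound of the known type in [7], [17]. Every frame $Y\in\mathbb R^{r_0\times k}$ has a set $T$ of $r$ rows with
$$Y_T^TY_T\succeq\frac{(r-k+1)^2}{16rr_0}\,I. \tag{13}$$

We include a proof. If $r=k$, maximize $|\det Y_T|$. By Cramer's rule the entries of $YY_T^{-1}$ have modulus at most one, so $\|Y_T^{-1}\|^2\le kr_0$.

If $r>k$, put $\mu'=r_0\sqrt k/(\sqrt r-\sqrt k)$. Maximize $\mu'\ell+\ln\det N$ over $|T|=r$ and $\ell$, subject to $N=Y_T^TY_T-\ell I\succ0$. For the rows $y_i$ of $Y$, the numbers $a_i=y_i^TN^{-1}y_i$ sum to $\mu'$, and their mean over $T$ is $t=(k+\mu'\ell)/r$.

Suppose $t<1$. Exchanging a row $j\in T$ with $a_j\le t$ for a row $i\notin T$ keeps $N$ positive definite and multiplies $\det N$ by at least $(1-t)(1+a_i)$. Hence $a_i\le t/(1-t)$ for $i\notin T$, and so $\mu'\le r_0t/(1-t)$. This gives $t\ge\mu'/(r_0+\mu')$, which also holds if $t\ge1$. Consequently
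$$\ell\ge\frac r{r_0+\mu'}-\frac k{\mu'}=\frac{(\sqrt r-\sqrt k)^2}{r_0},$$
which implies (13).

Now start from the design with $r_0$ clusters. Apply (13) to each frame $P^hV^h(M^h)^{-1/2}$, obtaining $T^h$, and set the other rows of $P^h$ to zero. If $d=2$, pair the clusters in $T^1\setminus T^2$ with those in $T^2\setminus T^1$, and merge each pair. Each merged cluster carries just one row of each projection. Clusters outside all the $T^h$ have zero weights and can be merged anywhere. This leaves $r$ common clusters with
$$M^h\succeq\frac{(r-k+1)^2}{16rr_0}\cdot\frac{\beta(r_0)}{220}\,I.$$
Since $r_0\le1600r$ and $\beta(r_0)\ge\beta(r)$, part (b) follows. ∎

### Proof of Lemma 5.1

The argument adapts the cap-counting bounds of [11], [12]. Let $V$ have rows $v_i$, and let $\vartheta_j$ be a unit vector parallel to row $j$ of $PV$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(V^TP^TPV)\le\sum_j\sum_{i\in\mathcal I_j}\langle v_i,\vartheta_j\rangle^2. \tag{14}$$

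Fix unit vectors $\vartheta_j^h$, and let $\theta^1,\dots,\theta^d$ be independent uniform unit vectors. With $\nu=(k-1)/2$, set
$$Z_j=-\nu\sum_h\ln\big(1-\langle\theta^h,\vartheta_j^h\rangle^2\big).$$
By Lemma 4.1, $Z_j$ is stochastically dominated by a sum of two independent unit exponentials, so $\Pr(Z_j>t)\le(1+t)e^{-t}$. For $t_0=\ln(r(2+\ln r))$,
$$\mathbb E\max_jZ_j\le t_0+r(2+t_0)e^{-t_0}\le t_0+1+1/e<\ln r_+.$$
The arithmetic–geometric mean inequality and Jensen's inequality now give
$$\mathbb E\max_j\frac1d\sum_h\langle\theta^h,\vartheta_j^h\rangle^2\le1-\exp\Big(-\frac{t_0+1+1/e}{d\nu}\Big)<\beta(r_+). \tag{15}$$

The integrands in (15) are uniformly Lipschitz, and the slack does not depend on the $\vartheta_j^h$. Approximating the uniform law by an empirical measure therefore gives a finite list of $d$-tuples over which every such integrand has average at most $\beta(r_+)$.

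Replace the list by its images under all signed permutation matrices, counted with multiplicity. The bound persists, because the family of integrands is invariant under these matrices. The resulting list $(\theta_i^1,\dots,\theta_i^d)_{i\le n}$ satisfies $\frac1n\sum_i\theta_i^h(\theta_i^h)^T=I/k$. So the rows $v_i^h=\sqrt{k/n}\,\theta_i^h$ form frames, and summing (14) over $h$ proves the lemma. ∎

### Proof of Lemma 5.2

Pad $W$ with zeros in the coordinates $x_1,x_2$. Up to stable terms, $\Phi$, $\Phi B_2$ and $C_2\Phi$ equal
$$\frac{WW^T}{s-1},\qquad\frac{WV_u^T}{s-1},\qquad\frac{V_yW^T}{s-1},$$
respectively. This gives A1 and A2. Assumption A3 follows from
$$C_1\Phi B_2=\frac{\delta\omega}{s+\omega}V_u^\perp,\qquad C_2\Phi B_1=\frac{\delta\omega}{s+\omega}V_y^\perp.$$
Expanding (2) at $s=1$ shows that $K$ is stabilizing exactly when $R$ is stable and
$$V_u^TR(1)=0,\qquad R(1)V_y=0,\qquad V_u^TR'(1)V_y=-I. \tag{16}$$

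Define
$$\Omega_u(s)=V_uV_u^T+\frac{s+\omega\sqrt{1+\delta^2}}{s+\omega}V_u^\perp,$$
and define $\Omega_y$ likewise. On the imaginary axis $\Omega_u^*\Omega_u=I+(C_1\Phi B_2)^*(C_1\Phi B_2)$, and the dual identity holds for $\Omega_y$. Since $C_1\Phi B_1=0$,
$$\|f(G,K)\|_{\mathcal H_2}=\|\Omega_uR\,\Omega_y\|_{\mathcal H_2}.$$
The choice $R=-4(s-1)(s+1)^{-2}V_uV_y^T$ satisfies (16) and has squared cost $8k$. Hence $J_*^2\le8k$.

Now let $K\in\mathcal S$ be stabilizing. Then $R=P_u^TP_uRP_y^TP_y$, so (16) forces $M_u,M_y\succ0$. Delete the zero rows of the projections, and put
$$L_u=\Omega_u(1)P_u^T\big(P_u\Omega_u(1)^2P_u^T\big)^{-1}P_uV_u.$$
Since $P_u\Omega_u(1)^2P_u^T=\phi I-(\phi-1)P_uV_uV_u^TP_u^T$, we have
$$L_u^T\Omega_u(1)P_u^T=V_u^TP_u^T,\qquad L_u^TL_u=\Lambda_u^{-1}.$$
Define $L_y$ likewise, and let
$$Z=\Lambda_u^{1/2}L_u^T\,\Omega_uR\,\Omega_y\,L_y\Lambda_y^{1/2}.$$
The matrices $L_u\Lambda_u^{1/2}$ and $L_y\Lambda_y^{1/2}$ are frames, so $\|Z\|_{\mathcal H_2}\le\|f(G,K)\|_{\mathcal H_2}$. By (16), $Z(1)=0$ and $Z'(1)=-\Lambda_u^{1/2}\Lambda_y^{1/2}$. In this derivative, the terms containing $\Omega_u'(1)$ and $\Omega_y'(1)$ vanish because $R(1)V_y=0$ and $V_u^TR(1)=0$.

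The function $Z_1=\frac{s+1}{s-1}Z$ is stable and has the same $\mathcal H_2$ norm as $Z$. Applying the Cauchy–Schwarz inequality to its Laplace integral at $s=1$ gives
$$\|Z\|_{\mathcal H_2}^2\ge2\|Z_1(1)\|_F^2=8\|Z'(1)\|_F^2=8\operatorname{tr}(\Lambda_u\Lambda_y).$$

Finally, an eigenvalue $\lambda\in(0,1]$ of $M_u$ or $M_y$ gives the eigenvalue $((1-\lambda)\phi+\lambda)/\lambda\ge\phi^{1-\lambda}/\lambda$ of $\Lambda_u$ or $\Lambda_y$. Two applications of the arithmetic–geometric mean inequality yield
$$\frac1k\operatorname{tr}(\Lambda_u\Lambda_y)\ge(\det\Lambda_u\det\Lambda_y)^{1/k}\ge\Big(\frac{\phi^{1-\bar\lambda}}{\bar\lambda}\Big)^2.$$
This proves (8). ∎
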